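\documentclass[aps,prx,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ssum}[1]{\sum\nolimits^{*}_{#1}}

\begin{document}

\title{Entropy collapse of random walks with shrinking steps near fractal tiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a random walk whose $k$th step is $\lambda^{-k}$ times a digit drawn uniformly from a complete set of residues modulo $b$. At $\lambda=b$, its endpoint is uniformly distributed on a tile. We treat every digit set for which the boundary of this tile has dimension $s>0$. We prove that $\lambda=b$ is a strict local maximum of the Shannon entropy and that the distribution collapses next to it. As $\lambda$ increases to $b$ outside an exceptional set of density zero, the length of the support is comparable to the reciprocal of the number of intervals of length $b-\lambda$ needed to cover the boundary of the tile. Along these parameters, the length vanishes as $(b-\lambda)^{s+o(1)}$, the entropy diverges as $s\ln(b-\lambda)$, and the values of the density become exponentially distributed. Up to the same exceptional set, the entropy peak seen at spatial resolution $2^{-l}$ has width $l^{-1/(1-s)+o(1)}$. The exceptional set cannot in general be removed.
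\end{abstract}

\maketitle

\section{Introduction}

An entropy maximum singles out a value of a control parameter. How strongly it does so depends on the entropy lost when the parameter is detuned. For smooth distributions this loss is usually quadratic in the detuning. For distributions with structure on all scales, small losses can accumulate from one scale to the next, and a finite-order expansion need not describe their total.

Random walks with geometrically shrinking steps are among the simplest systems of the second kind~\cite{Krapivsky2004}. They give the stationary states of the autoregressive process $x_{k+1}=(x_k+\zeta_k)/\lambda$, which describes noisy relaxation toward a fixed point and appears in models of cell size control~\cite{Amir2014}. Noise with two equally likely values produces the Bernoulli convolutions~\cite{Peres2000}.

Feigel and Morozov~\cite{Feigel2026} found that the coarse-grained entropy of Bernoulli convolutions has a cusp-like maximum at $\lambda=2$, where the distribution is uniform on an interval. They observed numerically that its width at resolution $l$ is of order $1/l$. They also proposed that such maxima are a general feature of discrete noise, and left walks with several step sizes for future work. With several step sizes, the natural counterpart of the dyadic point is a value of $\lambda$ at which the distribution is uniform on a tile. This tile usually has a fractal boundary.

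Here we determine what happens near such a point, for equally likely steps that form a complete residue system modulo $b$ and give a tile with boundary dimension $s>0$. The maximum at $\lambda=b$ is always present (Theorem~\ref{thm:max}), but it is far more singular than a cusp. For all $\lambda<b$ near $b$ outside a set of density zero, the entropy lost equals, up to a bounded term, the logarithm of the number of intervals of length $b-\lambda$ needed to cover the boundary of the tile (Theorem~\ref{thm:main}). For example, let the steps be $\pm\lambda^{-k}$ and $\pm5\lambda^{-k}$. At $\lambda=4$ the endpoints fill a set of length $2$. For most slightly smaller $\lambda$, every step is longer, yet the endpoints occupy a set of length comparable to $(4-\lambda)^{\log_43}$. We also obtain the limiting law of the density and the dependence of the entropy on resolution.

\section{Preliminaries}
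\label{sec:prelim}

Let $b\ge3$ and let $D\subset\Z$ contain exactly one element of each residue class modulo $b$. After a translation and a rescaling, we may assume that $0\in D$ and $\gcd D=1$. We denote by $\mu=\mu_\lambda$ the law of
\begin{equation}
X=\sum_{k\ge1}d_k\lambda^{-k},\qquad d_k\ \text{independent and uniform in }D,
\end{equation}
and by $K=K_\lambda$ its support. Lebesgue measure is written $|\cdot|$. The set $T=K_b$ is the closure of its interior and satisfies $|T|=1$ and $|\partial T|=0$. Its integer translates, called tiles, cover the line with overlaps of measure zero, and $\mu_b$ is uniform on $T$~\cite{Grochenig1994,Lagarias1996}.

Let $\mathcal N(y)$ be the least number of intervals of length $y$ that cover $\partial T$, and let $\Omega(y)$ be the length of the $y$-neighborhood of $\partial T$. Then, as $y\to0$,
\begin{equation}
\Omega(y)\asymp y\,\mathcal N(y)=y^{1-s+o(1)},
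\label{eq:Omega}
\end{equation}
where $s<1$ is the box dimension of $\partial T$ (see Ref.~\cite{Duvall2000}, or Eq.~\eqref{eq:survival} below). Also $\Omega(ty)\le t\,\Omega(y)$ for $t\ge1$. \emph{We assume throughout that $s>0$.} This excludes only sets of consecutive digits~\cite{Cantorval2026}, although we do not use that fact.

We coarse-grain the exact distribution with a sliding window of width $2^{1-l}$, the bin width of the grid-based computations in Ref.~\cite{Feigel2026}:
\begin{equation}
P(x;\lambda,l)=2^{l-1}\mu_\lambda\bigl([x-2^{-l},x+2^{-l}]\bigr),\qquad
S(\lambda,l)=-\int P\ln P\,dx .
\end{equation}
The support of $P$ is $K+[-2^{-l},2^{-l}]$, and we call its length $W(\lambda,l)$. For $l=\infty$, $P$ is the density of $\mu_\lambda$ and $W=|K|$; if there is no density, $S=-\infty$. Since $P\le1$ at $\lambda=b$, we have $S(b,l)\ge0=S(b,\infty)$.

For $\lambda>b$ the set $K$ has zero length. For $1<\lambda<b$, the measure $\mu_\lambda$ has a density outside a parameter set of dimension zero~\cite{Shmerkin2014}; see also Refs.~\cite{Solomyak1995,Shmerkin2019}. These theorems do not give the size of $K_\lambda$ as $\lambda\to b$. The closest result we know is that of Banakh, Bartoszewicz, Filipczak and Szymonik~\cite{Banakh2015}. For certain digit sets, they construct a sequence of algebraic parameters increasing to $b$ at which exact overlaps force $|K|=0$. When $\lambda=b$ is fixed and the digits vary, the decay of $W$ with $l$ is the Favard length problem~\cite{Nazarov2011,Marshall2025}. Its connection with critical branching processes has been developed for random Cantor sets~\cite{PeresSolomyak2002,Chang2025}.

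Branching is also the picture behind our proof, although our sets are deterministic. Detuning displaces neighboring pieces of the tile. Along a fractal boundary this creates both overlaps and gaps, at a rate $\Omega(|\lambda-b|)$ per step, much larger than the net growth rate $\ln(b/\lambda)$. The density then behaves like a nearly critical population. We show that its Laplace transform approximately obeys the equation of Feller's branching diffusion~\cite{Feller1951}, which leads to analogues of the Kolmogorov and Yaglom laws~\cite{Athreya1972}. The required independence comes from averaging over $\lambda$, as in the transversality method~\cite{Pollicott1995,Solomyak1995}. No transversality condition is assumed.

\section{Methods}

\subsection{Coarse-grained probability distribution}

Put $I_n=[b-b^{-n},b+b^{-n}]$. We take $n$ large and, unless stated otherwise, $\lambda\in I_n\setminus I_{n+1}$. We write
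\begin{equation}
\eps=b^{-n},\qquad \omega=\Omega(\eps),\qquad m=b/\lambda,\qquad
l_*=\lceil\eps^{-1}\ln n\rceil,\qquad h_*=2^{-2l_*}.
\end{equation}
Thus $\eps^{1-s/2}\le\omega\le\eps^{(1-s)/2}$. The positive constants $C,c$ depend only on $D$ and on numbers declared to be fixed. The notation $f\lessapprox g$ means $f\le Cn^Cg$. In particular, $m^{\pm k}\lessapprox1$ for $k\le Cl_*$. Terms $o(1)$ refer to $n\to\infty$ and are uniform in the stated ranges.

For a word $w\in D^k$, let $x_w=\sum_{i\le k}w_i\lambda^{-i}$ and $f_w(x)=x_w+\lambda^{-k}x$. Then $\mu=\sum_{w\in D^k}\mu^w$, where $\mu^w$ is $b^{-k}$ times the image of $\mu$ under $f_w$. Let $B_h$ be the uniform density on $[-h,h]$, and set
\begin{equation}
P_h=\mu*B_h,\qquad G_h(x)=\frac{\mu([x,x+h])-\mu([x-h,x])}{2h},\qquad E(h)=K+[-h,h].
\end{equation}
The function $G_h$ is the detail revealed when the window is halved:
\begin{equation}
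P_{h/2}(x\pm h/2)=P_h(x)\pm G_h(x),\qquad |G_h|\le P_h .
\label{eq:halving}
\end{equation}
We define $P_h^w$ and $G_h^w$ in the same way from $\mu^w$. Thus $P^w_h(x)=m^{-k}P_{h\lambda^k}(\lambda^k(x-x_w))$, and likewise for $G$.

The relative position of two words $v,w\in D^k$ is the polynomial
\begin{equation}
\Delta_{vw}(\lambda)=\lambda^k(x_v-x_w)=\sum_{i\le k}(v_i-w_i)\lambda^{k-i}.
\end{equation}
With $\eta=h\lambda^k$, the $L^2$ inner products satisfy
\begin{equation}
\langle P_h^v,P_h^w\rangle=(mb)^{-k}\langle P_\eta(\cdot-\Delta_{vw}),P_\eta\rangle,
\label{eq:scaling}
\end{equation}
and likewise for $G$. A pair $(v,w)$ is \emph{split} if $v_1\ne w_1$, and $\ssum{k}$ denotes the sum over ordered split pairs of length $k$. Fix $R\ge3$ such that $\operatorname{diam}D\le R$ and $K_\lambda\subset[-R/8,R/8]$ for $\lambda$ near $b$. A pair is \emph{close} if $|\Delta_{vw}|\le R$. Prefixes of close pairs are close, and for $\eta\le1$ only close pairs contribute to Eq.~\eqref{eq:scaling}.

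We will follow the quantities
\begin{equation}
W(h)=|E(h)|,\qquad A(h)=\|P_h\|_2^2,\qquad a(h)=\|G_h\|_2^2,\qquad \Sigma(h)=\ssum{k}\langle P^v_h,P^w_h\rangle ,
\end{equation}
the last of which does not depend on $k\ge1$. An integer subscript $i$ or $l$ refers to the scale $2^{-i}$ or $2^{-l}$, as in $P_i$, $A_i$, $W_l$. Eqs.~\eqref{eq:halving} and~\eqref{eq:scaling} give
\begin{equation}
A(h)=m^{-1}A(\lambda h)+\Sigma(h),\qquad
a(h)=A(h/2)-A(h),\qquad
\Sigma(h/2)-\Sigma(h)=\ssum{k}\langle G_h^v,G_h^w\rangle .
\label{eq:recursion}
\end{equation}
For $h\le H$ we have $P_H\le2P_h*B_{2H}$, so $A(H)\le4A(h)$.

\begin{lemma}
\label{lem:stack}
For $\lambda\in I_n$, an interval of length $\lambda^{-k}$ contains $x_w$ for at most $C^{1+k/n}$ words $w\in D^k$. Consequently $P_h\le Ch^{-C/n}$ for $h\le1$, and a given pair has at most $C^{1+j/n}b^j$ close extensions by $j$ letters.
\end{lemma}

\begin{proof}
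At $\lambda=b$ the points $x_w$ are distinct elements of $b^{-k}\Z$, and $|x_w(\lambda)-x_w(b)|\le C\eps$. This proves the first claim for $k\le n$. If $x_{vw}$ lies in an interval of length $\lambda^{-|v|-|w|}$, then $x_v$ lies in an interval of length $C\lambda^{-|v|}$ and, given $v$, $x_w$ lies in one of length $\lambda^{-|w|}$. The general case follows by cutting a word into blocks of length at most $n$. For the second claim, take $\lambda^{-k}\asymp h$. For the third, extend one word freely and count the extensions of the other.
\end{proof}

In particular, $P_h$ is bounded when $h$ is at least a fixed power of $\eps$. We record two more elementary bounds. An interval of radius $H$ centered in $K$ contains a set $f_w(K)$ with $\lambda^{-|w|}\asymp H$, so
\begin{equation}
P_{2H}\gtrapprox1\ \text{ on }E(H)\qquad(h_*\le H\le2).
\label{eq:floor}
\end{equation}
Next, let $G'$ be the detail at parameter $\lambda'$ and scale $h'$, where $|\lambda'-\lambda|\le\theta h$, $|h'-h|\le\theta h$ and $\theta$ is small. Using the same digits for both parameters moves $X$ by at most $C\theta h$. Only mass near the three jumps of the kernel can change sides, so
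\begin{equation}
|G'(x)-G_h(x)|\le C\theta\Bigl[P_h(x)+\sum_{j=-1}^1P_{C\theta h}(x+jh)\Bigr].
\label{eq:stable}
\end{equation}

\subsection{Overlap counting near the tile}

Ref.~\cite{Feigel2026} counts overlaps between rectangular tail kernels. We use the tile itself as the kernel. Let $\rho(y)=|T\cap(T+y)|$. This even function vanishes at the nonzero integers, and
\begin{equation}
\rho(y)=\frac1b\sum_{d,d'\in D}\rho(by+d-d'),\qquad |\rho(y)-\rho(y')|\le\Omega(|y-y'|).
\label{eq:rho}
\end{equation}
Let $p_k$ be $b^{-k}$ times the number of close split pairs of length $k$, and define
\begin{equation}
c_k=b^{-k}\ssum{k}\rho(\Delta_{vw}(\lambda)),\qquad \sigma^2=\sigma^2(\lambda)=c_n .
\label{eq:sigma}
\end{equation}
Up to a factor $1+o(1)$, the finite sum $\sigma^2$ is the total overlap $\ssum{n}|f_v(T)\cap f_w(T)|$.

\begin{lemma}
\label{lem:upper}
Fix $L\ge1$. For $k\le Ln$ we have $p_k\le C\Omega(b^{-\min(k,n)})$ and $c_k\le C\omega$. For $n/2\le k\le Ln$ we have $c_k=\sigma^2+o(\omega)$.
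\end{lemma}

\begin{proof}
Let $T_w$ denote $f_w(T)$ at $\lambda=b$. If $k\le n$ and $(v,w)$ is close and split, then $T_v\subset T_{v_1}$ and $T_w\subset T_{w_1}$ are within $Cb^{-k}$ of each other. Hence $T_v$ lies in the $Cb^{-k}$-neighborhood of $\partial T_{v_1}$. Each $v$ has boundedly many partners, so $p_k\le C\Omega(b^{-k})$. Lemma~\ref{lem:stack} extends the bound to $n<k\le Ln$. By Eq.~\eqref{eq:rho},
\[
|c_{k+1}-c_k|\le b^{-k-1}\ssum{k}\sum_{d,d'}\bigl|\rho(\lambda\Delta_{vw}+d-d')-\rho(b\Delta_{vw}+d-d')\bigr|\le C\omega p_k,
\]
since only close pairs contribute. Finally, $c_1=0$, $\sum_{k\le Ln}p_k\le C$, and $\sum_{n/2\le k\le Ln}p_k=o(1)$.
\end{proof}

The matching lower bound holds on both sides of $b$. It would fail for an interval with $\lambda>b$, where the pieces simply move apart.

\begin{lemma}
\label{lem:lower}
For every $\lambda\in I_n\setminus I_{n+1}$, $\sigma^2\asymp\omega$.
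\end{lemma}

\begin{proof}
\emph{Step 1: some neighbor overlaps $T$ when moved in either direction.}
Let $\mathcal B=\partial T+\Z$, the closed nowhere dense set of points that lie in at least two tiles. Suppose $x$ is isolated in $\mathcal B$. The intervals adjoining $x$ then each belong to a single tile, and these two tiles differ. Every tile is contained in some magnified tile $b^k(T+i)$. For large $k$, therefore, no tile has points on both sides of $b^kx$. By periodicity the same holds for $b^kx+1$. Some tile then lies in $[b^kx,b^kx+1]$ and, having length one, equals it. This contradicts $s>0$.

Now choose $x\in\mathcal B$ lying in the fewest tiles. All points of $\mathcal B$ near $x$ lie in exactly the same tiles. Since $x$ is not isolated, there is a complementary interval of $\mathcal B$ with both endpoints among these points. After translating, it lies in $T$ and both its endpoints lie in $T+j_*$ for some $j_*\ne0$, $|j_*|\le R$. The tile $T+j_*$ has positive measure immediately outside each endpoint. Hence, for some $y_0>0$,
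\begin{equation}
\rho(j_*+y)>0\qquad\text{for }0<|y|\le y_0 .
\label{eq:twosided}
\end{equation}

\emph{Step 2: the carry chain.}
Define $t(N)$ for $N\in\Z$ by $N=d+b\,t(N)$ with $d\in D$. Consider the Markov chain $j_{i+1}=t(j_i+d')$, with a fresh uniform digit $d'$ at each step. This is a probabilistic form of the contact matrix of Ref.~\cite{Grochenig1994}. The chain preserves $[-R,R]$, the state $0$ is absorbing, and the conditional mean of $j_{i+1}$ is $j_i/b$. Let $\tau$ be the absorption time.

Pairs $(v,w)$ of length $k$ with $\Delta_{vw}(b)=j$ correspond one-to-one to the digit strings $w_k,\dots,w_1$ that drive the chain from $j_0=j$ to $j_k=0$. Here $j_i$ is the relative position, at $\lambda=b$, of the prefixes of length $k-i$. The pair is split exactly when $\tau=k$. Iterating Eq.~\eqref{eq:rho} gives $\mathbb P_j(\tau\le k)=\rho(jb^{-k})$.

We claim that $1-\rho(y)\asymp\Omega(y)$ for small $y>0$. The upper bound is in Eq.~\eqref{eq:rho}. A point of $\partial T$ lies in two tiles, so by self-similarity there are, within distance $Cy$ of it, an interval of length $y$ inside $T$ and another outside $T$. Every progression with difference $y$ meets both. Hence $T\mathbin{\triangle}(T+y)$ has measure at least $y$ within distance $Cy$ of the point. Summing over $c\,\mathcal N(y)$ well-separated boundary points proves the claim. Thus, for each fixed $j\ne0$,
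\begin{equation}
\mathbb P_j(\tau>k)\asymp\Omega(b^{-k}).
\label{eq:survival}
\end{equation}
In particular, $\tau$ is almost surely finite.

\emph{Step 3: neighbors move relative to each other.}
Induction on the length gives
\begin{equation}
\Delta_{vw}(\lambda)=j_0+(\lambda-b)\sum_{i\ge1}j_i\lambda^{i-1}.
\label{eq:velocity}
\end{equation}
The integer $Y=\sum_{i\ge1}j_ib^{i-1}$ is thus a relative velocity, the counterpart of the velocity jumps in the continuity equation of Ref.~\cite{Feigel2026}. We show that it is not almost surely constant for any starting state $j\ne0$.

Extend $t$ to the $b$-adic integers, and let $z$ be a Haar-distributed $b$-adic integer. Then $j_i=t^i(z+j)-t^i(z)$ realizes the chain, and
\[
Y(z,j+j')=Y(z,j)+Y(z+j,j').
\]
The states $j$ for which $Y(\cdot,j)$ is almost surely constant therefore form a subgroup of $\Z$, on which $Y=\nu j$ for some number $\nu$. Let $j$ be in this subgroup. We have $Y(z,j)=j_1+bY(t(z),j_1)$, where $t(z)$ is Haar-distributed and independent of $j_1$. So every possible $j_1$ is in the subgroup, and $\nu j=j_1+b\nu j_1$. Taking means gives $\nu j=j/b+\nu j$, so $j=0$.

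It follows that, from each nonzero state in $[-R,R]$, two digit strings of length at most some constant $k_0$ lead to absorption with different values of $Y$. Appended to a trajectory that survives to time $k$, they give values of $Y$ at least $b^k$ apart. Hence
\[
\mathbb P_{j_*}\bigl(k<\tau\le k+k_0,\ |Y|\ge b^k/2\bigr)\ge b^{-k_0}\,\mathbb P_{j_*}(\tau>k)\ge c\,\Omega(b^{-k}).
\]
Take $k=n-k_1$ with $k_1$ a large constant. For the corresponding pairs, the sum in Eq.~\eqref{eq:velocity} is $Y+o(b^k)$, with $b^k/2\le|Y|\le Cb^{k+k_0}$. Therefore $c\le|\Delta_{vw}(\lambda)-j_*|\le y_0$. By Eq.~\eqref{eq:twosided} and continuity, $\rho(\Delta_{vw})\ge c$. Thus $c_{k+1}+\dots+c_{k+k_0}\ge c\omega$, and Lemma~\ref{lem:upper} completes the proof.
\end{proof}

\begin{lemma}
\label{lem:coarse}
Fix $L\ge2$ and let $h\ge\eps^L$. Then $A(h)\le1+Cn\omega$. If $h\le\eps$, then $a(h)\le Cn\omega$. If $h\le\eps^2$, then $\Sigma(h)=(1+o(1))\sigma^2$.
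\end{lemma}

\begin{proof}
Let $k=\lceil(L+3)n\rceil$. The probability density $F=m^{-k}\sum_{w\in D^k}1_{f_w(T)}$ is bounded by Lemma~\ref{lem:stack}. Grouping pairs by their common prefix gives
\[
\|F\|_2^2=m^{-k}\Bigl(1+\sum_{j\le k}c_j\Bigr)\le1+Cn\omega .
\]
The bounded functions $P_h$ and $F*B_h$ differ in $L^1$ by at most $C\lambda^{-k}/h\le C\eps^3$. This proves the first claim. For $h\le\eps$, the set $E(h)$ lies within $C\eps$ of $T$, so $A(h)\ge1/W(h)\ge1-C\omega$. The second claim follows from $a(h)=A(h/2)-A(h)$.

For the third, choose $k$ instead so that $\eta=h\lambda^k\asymp\eps^{1/2}$; then $k\ge n$. The function $P_\eta$ is bounded, and $\|P_\eta-1_T\|_1\le C\eps/\eta+C\Omega(\eta)=o(1)$. Its autocorrelation is therefore uniformly $\rho+o(1)$. Eq.~\eqref{eq:scaling} gives $\Sigma(h)=m^{-k}c_k+o(p_k)$, and Lemmas~\ref{lem:upper} and~\ref{lem:lower} apply.
\end{proof}

\subsection{Fluctuations at fine scales}

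The estimates so far hold for every $\lambda$, but only down to fixed powers of $\eps$. To go further we discard a small set of parameters. The next lemma, proved in Appendix~\ref{app:average}, says that details from different branches are nearly orthogonal.

\begin{lemma}
\label{lem:orth}
There are constants $c_0>0$ and $L\in\mathbb N$, with $L\ge31$ and $c_0L\ge30$, and sets $\mathcal R_n\subset I_n\setminus I_{n+1}$ omitting measure at most $C\eps^2$, with the following property. If $\lambda\in\mathcal R_n$, $\eta=h\lambda^k\le\eps^L$, and $\eta^8h_*\le\lambda^{-k}\le\eta^4$, then
\begin{equation}
\ssum{k}\bigl|\langle G_h^v,G_h^w\rangle\bigr|\le\eta^{c_0}A(h).
\label{eq:orth}
\end{equation}
\end{lemma}

From now on $L$ has this value. We measure resolution by the discounted number of steps
\begin{equation}
V=V(\lambda,l)=\int_0^{\ell}m^{-t}\,dt=\frac{1-(\lambda/b)^{\ell}}{\ln(b/\lambda)},\qquad \ell=\frac{l\ln2}{\ln\lambda}.
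\label{eq:V}
\end{equation}

\begin{lemma}
\label{lem:second}
Let $\lambda\in\mathcal R_n$.
\begin{enumerate}
\item[(i)] $\Sigma(h)=(1+o(1))\sigma^2$ for all $h\le\eps^2$, and $a(h)\lessapprox\omega$ for $h_*\le h\le\eps$.
\item[(ii)] $A_l=(1+o(1))\sigma^2V+O(n^C)$ for $l\le l_*$, and for all $l$ if $\lambda<b$. Also $A(h)\le1/\eps$ for $h\ge h_*$.
\item[(iii)] If $h_*\le h\le\eps^{6L}H$ and $H\le1$, then
\begin{equation}
\bigl\|G_h^2*B_H-a(h)P_H\bigr\|_1\le\eps^{20}.
\label{eq:energy}
\end{equation}
\end{enumerate}
\end{lemma}

Eq.~\eqref{eq:energy} says that the local variance is proportional to the local density, as in a branching process.

\begin{proof}
(i) For $h\le\eps^{7L}$, take the largest $k$ with $h\lambda^k\le h^{1/7}$. Lemmas~\ref{lem:orth} and~\ref{lem:stack} give $|\Sigma(h/2)-\Sigma(h)|\le h^{c_0/8}$. Along a geometric sequence of scales, these errors sum to $O(\eps^{26})$. Both claims now follow from Lemma~\ref{lem:coarse}, the second by iterating $a(h)=m^{-1}a(\lambda h)+\Sigma(h/2)-\Sigma(h)$.

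(ii) Let $k\ge0$ be least with $h\lambda^k>\eps^2$. By Eq.~\eqref{eq:recursion} and part (i),
\begin{equation}
A(h)=m^{-k}A(h\lambda^k)+(1+o(1))\,\sigma^2\sum_{j<k}m^{-j}.
\label{eq:Aiter}
\end{equation}
Here $A(h\lambda^k)\le1+o(1)$, and $|k-\ell|\le Cn$ when $h=2^{-l}$. This gives both claims.

(iii) Choose $k$ with $\lambda^{-k}\asymp\eps^{30}H$, and expand
\[
G_h^2=\sum_{w\in D^k}(G_h^w)^2+\sum_{j<k}\sum_{w\in D^j}\sum_{d\ne d'}G_h^{wd}G_h^{wd'}.
\]
We use the bound $\|B_H(\cdot-y)-B_H\|_1\le|y|/H$. Each $(G^w_h)^2$ is supported within $C\lambda^{-k}$ of $x_w$. Its integral is $b^{-k}a'$, where $a'=m^{-k}a(h\lambda^k)\lessapprox1$. After convolution with $B_H$, the first sum is therefore within $\eps^{29}$ of $a'P_H$ in $L^1$.

By scaling, the convolved term of level $j$ has $L^1$ norm at most
\[
m^{-j}\Bigl\|\sum_{d\ne d'}(G^d_{h'}G^{d'}_{h'})*B_{H'}\Bigr\|_1,\qquad h'=h\lambda^j\le C\eps^{6L-30},\quad H'=H\lambda^j .
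\]
Take the largest $k'$ with $h'\lambda^{k'}\le\eps^L$. Then Lemma~\ref{lem:orth} applies to $(h',k')$, and $\lambda^{-k'}/H'\le\eps^{30}$. Expand over split pairs of length $k'$. Each product $G^v_{h'}G^w_{h'}$ is supported in an interval of length $C\lambda^{-k'}$, so the last norm is at most
\[
\ssum{k'}|\langle G_{h'}^v,G_{h'}^w\rangle|+C\eps^{30}\,\Sigma(h')\le C\eps^{30}A(h')\le C\eps^{29}.
\]
Summing over $j<k\le2l_*$ gives $\|G_h^2*B_H-a'P_H\|_1\le\eps^{27}$. Integration then shows that $|a'-a(h)|\le\eps^{27}$.
\end{proof}

We also need to know that the variance is not carried by rare large jumps. This is proved in Appendix~\ref{app:jumps}.

\begin{lemma}
\label{lem:jumps}
There are sets $\mathcal G_n\subset\mathcal R_n$ with $|\mathcal R_n\setminus\mathcal G_n|\lessapprox\eps\,\omega^{1/8}$ such that the following holds for $\lambda\in\mathcal G_n$. For each $l\le l_*$ there is $M$, with $1\le M\lessapprox1+\omega^{5/4}l$, for which
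\begin{equation}
\sum_{0\le i<l}\Lambda_i\le\omega^{9/8}\,l,\qquad \Lambda_i=\int_{|G_i|>M}G_i^2\,dx .
\end{equation}
\end{lemma}

\subsection{Evolution of the density with resolution}

Put $\vartheta=(1-s)/100$ and $J=\lceil6L\log_2(1/\eps)\rceil$. Then Eq.~\eqref{eq:energy} applies with $h=2^{-i}$ and $H=2^{J-i}$ for $J\le i\le l_*$. We first bound the support by following the growth of $\int P_i^{1+\vartheta}$.

\begin{lemma}
\label{lem:apriori}
For $\lambda\in\mathcal R_n$ and $l\le l_*$, $W_l\lessapprox A_l^{\vartheta-1}$.
\end{lemma}

\begin{proof}
For $l\le J$ both $W_l$ and $A_l$ are bounded. Let $J\le i<l$, with $h,H$ as above, and let $k$ be least with $R\lambda^{-k}\le H$. Lemma~\ref{lem:stack} gives $P_h^w\le Cb^{-k}/H$ for $w\in D^k$. If $P^w_h(x)>0$ and $|x-y|\le H$, then $f_w(K)\subset[y-4H,y+4H]$. Hence $P_h(x)\le CP_{4H}(y)$. By Eq.~\eqref{eq:halving} and convexity,
\[
\int P_{i+1}^{1+\vartheta}-\int P_i^{1+\vartheta}\ge c\int_{P_h>0} G_h^2P_h^{\vartheta-1}
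\ge c\int_{E(2H)}(G_h^2*B_H)\,P_{4H}^{\vartheta-1}
\ge c\,a_i\int_{E(2H)}P_HP_{4H}^{\vartheta-1}-\eps^{19}.
\]
The last step uses Eqs.~\eqref{eq:floor} and~\eqref{eq:energy}. Since $P_{4H}$ is an average of four translates of $P_H$, H\"older's inequality gives
\[
\frac14\int P_{4H}^\vartheta\le\int P_H^\vartheta\le\Bigl(\int_{E(2H)} P_HP_{4H}^{\vartheta-1}\Bigr)^{\vartheta}\Bigl(\int P_{4H}^\vartheta\Bigr)^{1-\vartheta}.
\]
Thus $\int_{E(2H)}P_HP_{4H}^{\vartheta-1}\ge c\int P_{4H}^\vartheta\gtrapprox W(2H)\ge W_l$. Summing over $i$ and applying Jensen's inequality,
\[
W_l(A_l-A_J)\lessapprox\int P_l^{1+\vartheta}+\eps^{17}\le A_l^\vartheta+\eps^{17}.
\]
The claim follows because $W_lA_J\le C$ and $A_l\ge c$.
\end{proof}

Now let $\Psi_i(z)=\int(1-e^{-zP_i})\,dx$. The next lemma solves an approximate form of Feller's equation $\partial_A\Psi=-\tfrac12z^2\partial_z\Psi$, with the second moment $A$ as time.

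\begin{lemma}
\label{lem:laplace}
Fix $\kappa>0$. Let $\lambda\in\mathcal G_n$, $l\le l_*$ and $\omega l\ge\eps^{-\kappa}$. Uniformly for $0<t\le A_l^{2\vartheta}$,
\begin{equation}
A_l\,\Psi_l(t/A_l)=\frac{t}{1+t/2}+o(1).
\label{eq:laplace}
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:second} gives $\omega l\lessapprox A_l\lessapprox\omega l$. Let $0<z\le Z=A_l^{2\vartheta-1}$, $2J\le i<l$, $h=2^{-i}$ and $H=2^{J-i}$. By Eq.~\eqref{eq:halving},
\begin{equation}
\Psi_{i+1}(z)-\Psi_i(z)=-\int e^{-zP_i}(\cosh zG_i-1)
=-\frac{z^2}2\int e^{-zP_i}G_i^2+O\bigl(z^2(\Lambda_i+zMa_i)\bigr).
\label{eq:taylor}
\end{equation}
Indeed, since $|G_i|\le P_i$, the pointwise remainder is at most $Cz^2G_i^2\min(1,z|G_i|)$.

We replace the exponential by its value at the coarser scale $H$. Pointwise,
\[
|P_h*B_H-P_H|\le\frac hH\bigl[P_h(\cdot+H)+P_h(\cdot-H)\bigr].
\]
Expanding the square and using Lemma~\ref{lem:second} therefore gives
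\[
\iint\bigl[P_i(x)-P_H(y)\bigr]^2B_H(x-y)\,dx\,dy=A_i-A_{i-J}+O(\eps^{20})\lessapprox\omega .
\]
Separate the set $|G_i|>M$, apply the Cauchy--Schwarz inequality on its complement, and then use Eq.~\eqref{eq:energy}. This yields
\[
\Bigl|\int e^{-zP_i}G_i^2-a_i\Psi'_{i-J}(z)\Bigr|\lessapprox\Lambda_i+zM\omega+\eps^{20}.
\]
The second derivative of $u\mapsto ue^{-zu}$ is at most $2z$ in absolute value on $[0,\infty)$. Hence Eq.~\eqref{eq:halving} also gives $|\Psi_i'(z)-\Psi'_{i-J}(z)|\le z(A_i-A_{i-J})\lessapprox z\omega$.

Define $z'$ by $1/z'=1/z+a_i/2$. Since $0\le\Psi_i'\le1$ and $|\Psi_i''(z)|\le1/z$,
\[
\Psi_i(z')=\Psi_i(z)-\tfrac12a_iz^2\Psi_i'(z)+O(a_i^2z^3).
\]
Combining these estimates with Eq.~\eqref{eq:taylor},
\[
|\Psi_{i+1}(z)-\Psi_i(z')|\lessapprox Z^2(\Lambda_i+ZM\omega+\eps^{20}).
\]
Iterate from $i=l-1$ down to $i=2J$. The argument decreases to $z_0$, where $1/z_0=1/z+(A_l-A_{2J})/2$. By Lemma~\ref{lem:jumps},
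\[
A_l\,|\Psi_l(z)-\Psi_{2J}(z_0)|\lessapprox A_l^{4\vartheta}\omega^{1/8}+A_l^{6\vartheta}\omega^{1/4}+A_l^{6\vartheta-1}.
\]
Each term is at most a positive power of $\eps$, because $\eps^{-\kappa/2}\le A_l\le1/\eps$ and $\omega\le\eps^{(1-s)/2}$. Finally, $A_{2J}\le C$, so $\Psi_{2J}(z_0)=z_0+O(z_0^2)$. Setting $z=t/A_l$ gives Eq.~\eqref{eq:laplace}.
\end{proof}

\section{Results}

In both theorems, $D$ is a complete residue system modulo $b$, normalized as in Sec.~\ref{sec:prelim}, whose tile has boundary dimension $s>0$. The first theorem establishes the maximum and has no exceptional parameters.

\begin{theorem}
\label{thm:max}
There are $c,C>0$ such that, for every $\lambda$ with $0<|\lambda-b|<c$ and every $l\ge C/\Omega(|\lambda-b|)$, including $l=\infty$,
\[
S(\lambda,l)\le-c<0\le S(b,l).
\]
\end{theorem}

\begin{proof}
Fix a small $\zeta>0$. Suppose that $h\le\eps$ and $W(h)\ge1-\zeta$. Since $|E(h)\setminus T|\le C\omega$, we have $|T\setminus E(h)|\le2\zeta$. By Lemmas~\ref{lem:upper} and~\ref{lem:lower},
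\[
\ssum{n}\bigl|f_v(E(h))\cap f_w(E(h))\bigr|\ge m^n(\sigma^2-4\zeta p_n)\ge c\omega .
\]
By Lemma~\ref{lem:stack}, the sets $f_v(E(h))$ have bounded multiplicity. Put $h'=h\lambda^{-n}$. It follows that a set of length $c\omega$ is covered at least twice by the sets $f_d(E(\lambda h'))$, $d\in D$, whose union is $E(h')$. Since $\eps=o(\omega)$,
\[
W(h')\le mW(\lambda h')-c\omega\le W(\lambda h')-c\omega/2 .
\]
Apply this with $h=\eps\lambda^{-j}$ for $j=0,1,\dots$. Because $W$ is bounded and nonnegative, the supposition fails for some $j\le C/\omega$. As $W$ is monotone and $n\le1/\omega$, we get $W_l<1-\zeta$ for all $l\ge C/\omega$. Finally, $S\le\ln W$.
\end{proof}

The main result gives the width and depth of the peak. Recall that $\sigma^2$ is the finite overlap sum in Eq.~\eqref{eq:sigma}, that $\sigma^2\asymp\Omega(|\lambda-b|)$, and that $V$ is given by Eq.~\eqref{eq:V}. We write $\gamma$ for Euler's constant.

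\begin{theorem}
\label{thm:main}
There are $c,C>0$ and a set $\mathcal E\ni b$, with $|\mathcal E\cap[b-y,b+y]|\le Cy^{1+c}$ for $y>0$, such that the following holds as $\lambda\to b$ outside $\mathcal E$. The resolution $l\in\mathbb N\cup\{\infty\}$ may depend on $\lambda$.
\begin{enumerate}
\item[(a)] If $l\to\infty$ and $l\,\Omega(|\lambda-b|)\to0$, then $S(\lambda,l)\to0$.
\item[(b)] Suppose that $l\ge|\lambda-b|^{-(1-s)-\kappa}$ for a fixed $\kappa>0$, and that $(\lambda-b)l$ is bounded above. Then
\begin{equation}
W(\lambda,l)=\frac{2+o(1)}{\sigma^2V},\qquad
S(\lambda,l)=\ln\frac{2}{\sigma^2V}-1+\gamma+o(1).
\label{eq:main}
\end{equation}
If $x$ is uniform on the support, the law of $W(\lambda,l)P(x;\lambda,l)$ converges to the exponential law of mean one.
\item[(c)] For $\lambda<b$ near $b$, the measure $\mu_\lambda$ has a square-integrable density, and
\begin{equation}
|K_\lambda|=(2+o(1))\frac{\ln(b/\lambda)}{\sigma^2}\asymp\frac1{\mathcal N(b-\lambda)},\qquad
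S(\lambda,\infty)=-\ln\mathcal N(b-\lambda)+O(1).
\label{eq:collapse}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal E$ be the complement of the union of the sets $\mathcal G_n$ over large $n$. Lemmas~\ref{lem:orth} and~\ref{lem:jumps} give the bound on its measure.

(a) Eq.~\eqref{eq:Aiter} gives $A_l\le1+o(1)$. Also $W_l\le1+\Omega(C\eps+2^{-l})=1+o(1)$. By Jensen's inequality, $-\ln A_l\le S\le\ln W_l$.

(b) Suppose first that $l\le l_*$, which is automatic for $\lambda>b$. Lemma~\ref{lem:second} gives $A_l=(1+o(1))\sigma^2V$. Since $W_l\ge\Psi_l(z)$ for every $z$, Lemma~\ref{lem:laplace} gives $W_l\ge(2-o(1))/A_l$.

For the reverse inequality, fix a small $\zeta>0$ and put $l'=\lfloor(1-\zeta)l\rfloor$, $h=2^{-l}$ and $h'=2^{-l'}$. Let $k$ be least with $R\lambda^{-k}\le h'$. The set $E(h)$ is the union of the sets $f_w(E(h\lambda^k))$, $w\in D^k$. Each has length $\lambda^{-k}W(h\lambda^k)$ and diameter at most $h'/2$. At most $2h'b^kP_{l'}(x)$ of them meet $[x-h'/2,x+h'/2]$. Therefore
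\[
1_{E(h)}*B_{h'/2}\le\min(1,z_1P_{l'}),\qquad z_1=2m^kW(h\lambda^k).
\]
Since $h\lambda^k\le2^{-\zeta l/2}$, Lemmas~\ref{lem:apriori} and~\ref{lem:second} give $z_1\lessapprox A_l^{\vartheta-1}$. Take $z=A_{l'}^{2\vartheta-1}$, so that $z/z_1\to\infty$. By concavity, $\min(1,z_1u)\le(1-e^{-zu})/(1-e^{-z/z_1})$ for $u\ge0$. Integrating and applying Lemma~\ref{lem:laplace},
\[
W_l\le(1+o(1))\Psi_{l'}(z)=(2+o(1))/A_{l'} .
\]
Because $(\lambda-b)l$ is bounded above, Eq.~\eqref{eq:V} gives $A_{l'}/A_l\ge1-C\zeta-o(1)$, with $C$ independent of $\zeta$. Letting $\zeta\to0$ proves that $W_lA_l\to2$.

Let $\xi=W_lP_l(x)$, with $x$ uniform on the support. For fixed $t>0$, Eq.~\eqref{eq:laplace} now gives
\[
\mathbb E(1-e^{-t\xi})=\Psi_l(tW_l)/W_l\to t/(1+t).
\]
So $\xi$ converges in law to a unit exponential. Its second moment $W_lA_l$ is bounded, hence $\mathbb E\,\xi\ln\xi\to\int_0^\infty ue^{-u}\ln u\,du=1-\gamma$. Since $S=\ln W_l-\mathbb E\,\xi\ln\xi$, Eq.~\eqref{eq:main} follows.

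Now let $\lambda<b$ and $l_*<l\le\infty$. By Lemma~\ref{lem:second}, the norms $A_i$ are bounded in $i$. Thus $\mu$ has a density $P_\infty\in L^2$, with squared norm $A_\infty=\lim A_i$. Moreover $A_l=(1+o(1))A_{l_*}$ and $V(\lambda,l)=(1+o(1))V(\lambda,l_*)$, because $\eps l_*\to\infty$. The Fourier transform of $B_h$ takes values in $[-1/2,1]$, so Plancherel's theorem gives $\|P_\infty-P_i\|_2^2\le3(A_\infty-A_i)$. Consequently $W_{l_*}\|P_l-P_{l_*}\|_2^2\to0$.

The case already proved applies at $l_*$, since $\omega l_*\ge\eps^{-s/2}$. For $x$ uniform on the support at resolution $l_*$, the variable $W_{l_*}P_l(x)$ therefore has the same exponential limit and a bounded second moment. The limit has no atom at zero, so $W_l/W_{l_*}\to1$. All the conclusions follow.

(c) Take $l=\infty$ in (b), and use Lemma~\ref{lem:lower} and Eq.~\eqref{eq:Omega}.
\end{proof}

Theorem~\ref{thm:max} and Theorem~\ref{thm:main}(a) place the edge of the peak at $l\,\Omega(|\lambda-b|)\asymp1$, that is, at $|\lambda-b|=l^{-1/(1-s)+o(1)}$. The variable $(\lambda-b)l$ of Ref.~\cite{Feigel2026} governs a second, wider regime, in which the entropy approaches its limit. For $\lambda<b$ and $l$ as in Theorem~\ref{thm:main}(b),
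\begin{equation}
S(\lambda,l)-S(\lambda,\infty)=-\ln\bigl[1-(\lambda/b)^{\ell}\bigr]+o(1),
\end{equation}
and this expression does not depend on the digits.

The exponent $s$ is computed from the carry chain through Eq.~\eqref{eq:survival}. For $b=4$ and $D=\{0,2,3,5\}$, the tile is the Guthrie--Nymann set~\cite{Guthrie1988}. Centering and doubling the digits gives the steps $\pm1,\pm5$ of the Introduction. From $\pm1$ the chain is absorbed with probability $1/4$ and otherwise stays in $\{\pm1\}$. Hence $\Omega(4^{-k})\asymp(3/4)^k$ and, outside $\mathcal E$,
\begin{equation}
|K_\lambda|\asymp(4-\lambda)^{\log_43},\qquad S(\lambda,\infty)=(\log_43)\ln(4-\lambda)+O(1).
\end{equation}
For $b=3$ and $D=\{0,1,5\}$, the states $|j|=1,2$ have transition matrix $\frac13\left(\begin{smallmatrix}1&1\\2&1\end{smallmatrix}\right)$, so $s=\log_3(1+\sqrt2)\approx0.802$.

The first example also shows that $\mathcal E$ is needed, by the mechanism of Ref.~\cite{Banakh2015}. Let $\lambda$ be the root near $4$ of $\lambda^k(4-\lambda)=3$. For each $v\in\{0,2\}^k$, the words $(3,v_1,\dots,v_k)$ and $(2,v_1+3,\dots,v_k+3)$ define the same map. There are then at most $4^{k+1}-2^k$ distinct maps of level $k+1$, whereas $\lambda^{k+1}=4^{k+1}-O(k)$. So $|K_\lambda|=0$ for large $k$.

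\section{Discussion and Conclusion}

We have shown that the entropy maximum proposed in Ref.~\cite{Feigel2026} occurs for every complete residue system whose tile has a boundary of positive dimension, and that this boundary controls both its width and its depth. Two rates compete. Spreading adds length at the rate $\ln(b/\lambda)$, while the displaced boundaries redistribute mass at the much larger rate $\sigma^2$. Gaps persist once they have opened. For typical $\lambda<b$, the support therefore shrinks until its length is twice the ratio of the two rates.

The results apply directly to an adder model with multiple fission, in which a cell gains a volume drawn uniformly from a positive translate of $D$ and a daughter keeps the fraction $1/\lambda$ of the total. When $s>0$, a typical small departure from division into $b$ equal parts removes almost all of the accessible sizes. This conclusion concerns exactly discrete increments and very fine resolution, and we make no thermodynamic claim.

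Several questions remain. The set $\mathcal E$ is not explicit, and we do not know whether $|K_\lambda|\le C/\mathcal N(b-\lambda)$ holds for every $\lambda<b$ near $b$. We have not determined the shape of the peak in the crossover $l\sigma^2\asymp1$. Our arguments also use equal probabilities and $s>0$, so they do not cover biased walks or interval tiles. In higher dimensions, they suggest that the volume near a self-affine tile should be governed in the same way by the ratio of the detuning to the volume of a neighborhood of the boundary.

\appendix

\section{Averaging over the contraction ratio}
\label{app:average}

We prove Lemma~\ref{lem:orth}. All constants in this appendix are chosen before $L$.

\paragraph{Fourier decay.}
We recall the Erd\H{o}s--Kahane argument~\cite[Sec.~6]{Peres2000}. For $|\lambda-b|\le1/2$ and $t\in[1,b+1]$, write $t\lambda^k=N_k+e_k$ with $N_k$ a nearest integer. Then
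\[
|N_{k+2}-N_{k+1}^2/N_k|\le C\max(|e_k|,|e_{k+1}|,|e_{k+2}|),\qquad |\lambda-N_{k+1}/N_k|\le C2^{-k}.
\]
Given its two predecessors, $N_{k+2}$ has boundedly many possible values. It has only one if the three errors are below a small constant $e_*$. For a small fixed $\varkappa$, there are thus at most $C2^{N/2}$ sequences $(N_k)_{k<N}$ with fewer than $\varkappa N$ errors of size at least $e_*$. The corresponding parameters have measure at most $C2^{-N/2}$.

If $d\ne0$ is a digit, then
\[
|\hat\mu(\xi)|\le\prod_{k\ge1}\bigl[1-c\operatorname{dist}(d\xi\lambda^{-k},\Z)^2\bigr].
\]
Writing $|d\xi|=t\lambda^N$, we obtain constants $\alpha\in(0,1)$ and $L_0$ such that, on a set $\mathcal F\subset I_n$ omitting measure at most $\eps^2$,
\begin{equation}
|\hat\mu(\xi)|\le|\xi|^{-\alpha}\qquad\text{for }|\xi|\ge\eps^{-L_0}.
\label{eq:decay}
\end{equation}

\paragraph{Tangencies.}
Fix a split pair of length $k$ and write $\Delta=\Delta_{vw}$. Each of $\Delta,\Delta',\Delta''$ is either zero or a monomial times $F(1/\lambda)$, where $F(z)=1+\sum_{i\ge1}F_iz^i$ and $|F_i|\le R$. By Jensen's formula, $F$ has boundedly many zeros $z_i$ in $|z|\le3/4$. Dividing them out and using Harnack's inequality gives $|F(z)|\ge c\prod_i|z-z_i|$ for $|z|\le1/2$. Two facts follow. First, $I_n$ splits into boundedly many intervals on which $\Delta$ and $\Delta'$ are monotone. Second, the pair is close on a parameter set of measure at most $Cb^{-ck}$.

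Call a pair \emph{tangent} at $\lambda$ if $|\Delta|\le R$ and $|\Delta'|\le R$. Adding one letter to each word replaces $\Delta'$ by $\lambda\Delta'+\Delta$. Hence prefixes of tangent pairs are tangent. If a pair of length $k$ is close and its prefix of length $p$ is not tangent, the same recursion gives
\begin{equation}
|\Delta'|\ge\lambda^{k-p}\Bigl(R-\frac R{\lambda-1}\Bigr)\ge\lambda^{k-p}.
\label{eq:fast}
\end{equation}

We count the split pairs that are tangent somewhere in $I_n$. Suppose that an extension of a given split pair by words $(v',w')$ of length $j\le n$ is tangent at some $\lambda\in I_n$. Then $|\Delta'(\lambda)|\le R$ and $|\Delta(\lambda)+x_{v'}(\lambda)-x_{w'}(\lambda)|\le R\lambda^{-j}$. Thus $x_{w'}(b)-x_{v'}(b)$ lies within $Cb^{-j}$ of the set
\[
\Delta\bigl(\{\lambda\in I_n:|\Delta'(\lambda)|\le R\}\bigr).
\]
This set consists of boundedly many intervals of length at most $2R\eps\le2Rb^{-j}$. There are therefore boundedly many possible differences in $b^{-j}\Z$, each attained by at most $b^j$ extensions. Proceeding in blocks, at most $C^{1+k/n}b^k$ split pairs of length $k$ are tangent anywhere in $I_n$.

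Let $q_k(\lambda)$ be $b^{-k}$ times the number of split pairs of length $k$ tangent at $\lambda$. We have shown that $\int_{I_n}q_k\,d\lambda\le C^{1+k/n}b^{-ck}$. By Markov's inequality, after enlarging $L_0$, there is $c_1>0$ such that outside measure $\eps^2$,
\begin{equation}
q_k\le b^{-c_1k}\qquad\text{for all }k\ge L_0n .
\label{eq:tangent}
\end{equation}

\paragraph{The correlation of two details.}
Put $\Phi_{\lambda,\eta}(y)=\langle G_\eta(\cdot-y),G_\eta\rangle$, which is supported in $[-R,R]$. Let $r\ge2L_0n$ and $\eta\in[b^{-r-1},b^{-r}]$. For $\lambda\in\mathcal F$, splitting at $|\xi|=\eta^{-1/2}$ gives
\[
|\hat G_\eta(\xi)|\le|\hat\mu(\xi)|\min(1,C\eta|\xi|)\le C\eta^{\alpha/2}.
\]
By Plancherel's theorem and Lemma~\ref{lem:stack}, $\|\Phi_{\lambda,\eta}\|_1\le C\eta^{\alpha/2}\|G_\eta\|_2\le b^{-\alpha r/3}$.

Let $U\subset I_n$ be an interval of length at most $b^{-2r}$ containing a point $\lambda_0\in\mathcal F$. Let $\Phi_U^*$ be the supremum of $|\Phi_{\lambda,\eta}|$ over $\lambda\in U$ and the above range of $\eta$. Put $\theta=b^{-\alpha r/6}$, and take a net of $C/\theta$ values of $\eta$ with relative spacing at most $\theta$. By Eq.~\eqref{eq:stable}, Lemma~\ref{lem:stack} and $\|G_\eta\|_1\le1$, each $\Phi_{\lambda,\eta}$ is uniformly within $C\theta b^{Cr/n}$ of a net function at $\lambda_0$. Hence
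\begin{equation}
\int\Phi^*_U\,dy\le C\theta^{-1}b^{-\alpha r/3}+C\theta b^{Cr/n}\le b^{-\alpha r/7}.
\label{eq:maximal}
\end{equation}

\paragraph{Summation over pairs.}
Let $r\ge Ln$, $3r\le k\le9r+2l_*$ and $p=\lfloor\alpha r/14\rfloor$. Put $Z=(b-\eps)^{k-p}$. For each split pair of length $k$, the set $\{\lambda\in I_n:|\Delta|\le R,\ |\Delta'|\ge Z\}$ consists of boundedly many intervals $U$, each of length at most $2R/Z\le b^{-2r}$. Changing variables to $y=\Delta(\lambda)$ and using Eq.~\eqref{eq:maximal},
\[
\int_{U\cap\mathcal F}\sup_\eta|\Phi_{\lambda,\eta}(\Delta(\lambda))|\,d\lambda\le Z^{-1}b^{-\alpha r/7}.
\]
Let $\Theta_{k,r}(\lambda)$ be the sum of $(mb)^{-k}\sup_\eta|\Phi_{\lambda,\eta}(\Delta_{vw})|$ over split pairs of length $k$ whose prefix of length $p$ is not tangent at $\lambda$. There are at most $b^{2k}$ pairs, so Eq.~\eqref{eq:fast} gives
\[
\int_{\mathcal F}\Theta_{k,r}\,d\lambda\le Ce^{C\eps k}\,b^{p-\alpha r/7}\le b^{-\alpha r/15}.
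\]
If $L$ is large, Markov's inequality and a sum over $(k,r)$ show that all the bounds $\Theta_{k,r}\le b^{-\alpha r/30}$ hold outside a subset of $\mathcal F$ of measure $\eps^2$. Let $\mathcal R_n$ consist of the parameters in $\mathcal F\setminus I_{n+1}$ that satisfy these bounds and Eq.~\eqref{eq:tangent}.

Given $h,k$ as in Lemma~\ref{lem:orth}, put $r=\lfloor\log_b(1/\eta)\rfloor$; then $(k,r)$ is in the above range. Pairs with a nontangent prefix contribute at most $\Theta_{k,r}$ to Eq.~\eqref{eq:orth}. By $|G|\le P$ and the Cauchy--Schwarz inequality, all extensions of one tangent prefix $(v,w)$ together contribute at most
\[
\langle P_h^v,P_h^w\rangle\le(mb)^{-p}A(h\lambda^p)\le4(mb)^{-p}A(h).
\]
For large $L$ we have $p\ge L_0n$, so the total is at most $b^{-\alpha r/30}+4m^{-p}b^{-c_1p}A(h)$. Since $A(h)\ge c$, this is at most $\eta^{c_0}A(h)$ for some $c_0\in(0,c_1]$ independent of $L$. Finally, we enlarge $L$ so that $L\ge31$ and $c_0L\ge30$. \qed

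\section{Suppression of large jumps}
\label{app:jumps}

We prove Lemma~\ref{lem:jumps}. Fix a power of two $l'\le2l_*$, and put $M_0=n^{C_1}+\omega^{5/4}l'$, with $C_1$ a large constant. Define
\[
\chi(y)=(|y|-M_0)_+^2,\qquad \beta(y)=\min(|y|,y^2/M_0).
\]
The function $\beta$ is $2$-Lipschitz, increases with $|y|$, and satisfies $\beta(ty)\le t^2\beta(y)$ for $t\ge1$.

\paragraph{Reduction to two branches.}
For real numbers $(y_d)_{d\in D}$,
\begin{equation}
\chi\Bigl(\sum_dy_d\Bigr)\le\sum_d\chi(y_d)+C\sum_{d\ne d'}\beta(y_d)|y_{d'}|.
\label{eq:chi}
\end{equation}
To see this, let $|y_d|$ be largest. The left side vanishes unless $b|y_d|>M_0$. In that case $|y_d|\le b\beta(y_d)$, and $|\chi'|\le2b|y_d|$ between $y_d$ and the full sum.

Let $0\le i<\min(l',l_*)$ and $L'=6L+25$. Let $k\ge0$ be least with $2^{-i}b^k\ge\eps^{10L'}$, so that $k\le l'$. Lemma~\ref{lem:stack} gives $|G_i^w|\le n^{C_1}$ for $w\in D^k$, so $\chi(G^w_i)=0$. Iterating Eq.~\eqref{eq:chi} down to level $k$ and rescaling,
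\begin{equation}
\int\chi(G_i)\lessapprox\sum_{j<k}\mathcal X(2^{-i}\lambda^j),\qquad
\mathcal X(h)=\sum_{d\ne d'}\int\beta(G_h^d)\,|G_h^{d'}|\,dx .
\label{eq:branches}
\end{equation}
We will show that, for each $j<k$,
\begin{equation}
\int_{\mathcal R_n}\mathcal X(2^{-i}\lambda^j)\,d\lambda\lessapprox\eps\bigl(\omega^{5/2}/M_0+\eps^{10}\bigr).
\label{eq:cross}
\end{equation}

\paragraph{Fast pairs.}
Put $p=2L'n$, $\eta(\lambda)=2^{-i}\lambda^{j+p}$ and $\eta_0=\eta(b)\le\eps^{8L'}$. On $I_n$ we have $\eta_0\lessapprox\eta(\lambda)\lessapprox\eta_0$. By Lemma~\ref{lem:stack}, boundedly many branches of length $p$ contribute at any point. Hence
\begin{equation}
\mathcal X(2^{-i}\lambda^j)\le Cb^{-p}\ssum{p}\Gamma_\lambda(\Delta_{vw}(\lambda)),\qquad
\Gamma_\lambda(y)=\int\beta\bigl(G_{\eta(\lambda)}(x-y)\bigr)\,|G_{\eta(\lambda)}(x)|\,dx .
\label{eq:Gamma}
\end{equation}
Only close pairs contribute, and $\Gamma_\lambda\le a(\eta(\lambda))\le1$ on $\mathcal R_n$. By Lemma~\ref{lem:stack} and Eq.~\eqref{eq:tangent}, the pairs whose prefix of length $p/2$ is tangent contribute at most $Cq_{p/2}\le C\eps^{30}$.

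Partition $I_n$ into equal intervals $U$ with $|U|\asymp\eps^{21}\eta_0$. Since $|\Delta''|\le Cp^2b^p$, the derivative $\Delta'$ varies by at most one on each $U$. By Eq.~\eqref{eq:fast}, every remaining pair that contributes somewhere in $U\cap\mathcal R_n$ satisfies $\min_U|\Delta'|\ge b^{p/2}/2$. Call these pairs fast.

For a fast pair, let $H$ be the least power of two with $H\ge|U|\max_U|\Delta'|$. It takes $O(n)$ possible values, and $\eps^{-6L}\eta(\lambda)\le H\le\eps^{6L'}$. Fix $\lambda_0\in U\cap\mathcal R_n$, if this set is nonempty, and put $y_0=\Delta(\lambda_0)$. For $\lambda$ uniform in $U$, the variable $\Delta(\lambda)-y_0$ lies in $[-H,H]$ and has density at most $C/H$. Its density is therefore at most $CB_H*B_H$.

\paragraph{Averaging the relative position.}
All functions below are evaluated at $\lambda_0$, with $\eta=\eta(\lambda_0)$. Apply Eq.~\eqref{eq:stable} with $\theta=\eps^{20}$, and Lemma~\ref{lem:second}(ii). For all $\lambda\in U$, the details in Eq.~\eqref{eq:Gamma} are bounded in absolute value by one function $\tilde G$ with $\|\tilde G-|G_\eta|\|_2\le\eps^{19}$. Let $Q=(\tilde G^2*B_H)^{1/2}$. Jensen's inequality gives $\tilde G*B_H\le Q$ and $\beta(\tilde G)*B_H\le\min(Q,Q^2/M_0)=\beta(Q)$. Therefore
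\[
\frac1{|U|}\int_U\Gamma_\lambda(\Delta(\lambda))\,d\lambda\le C\int\beta(Q(x-y_0))\,Q(x)\,dx .
\]
By Eq.~\eqref{eq:energy}, $Q\le Q_0+e$, where $Q_0=(2a(\eta)P_H)^{1/2}$, $\|Q_0\|_2\le C$ and $\|e\|_2\le C\eps^{10}$. Since $\beta$ is Lipschitz, replacing $Q$ by $Q_0$ costs at most $C\eps^{10}$. Eq.~\eqref{eq:floor} and $P_H\le2P_{2H}$ give $P_H^{1/2}\lessapprox P_{2H}$. Using $\beta(Q_0)\le Q_0^2/M_0$ and $a(\eta)\lessapprox\omega$, we obtain
\[
\frac1{|U|}\int_U\Gamma_\lambda(\Delta(\lambda))\,d\lambda\lessapprox\frac{\omega^{3/2}}{M_0}\langle P_{2H}(\cdot-y_0),P_{2H}\rangle+\eps^{10}.
\]
Fast pairs have $|y_0|\le R+1$, so there are at most $Cb^p$ of them. For each fixed $H$, Eq.~\eqref{eq:scaling} and Lemma~\ref{lem:second}(i) give
\[
b^{-p}\ssum{p}\langle P_{2H}(\cdot-\Delta_{vw}(\lambda_0)),P_{2H}\rangle=m^p\,\Sigma(2H\lambda_0^{-p})\le C\omega .
\]
Summing over the fast pairs, the $O(n)$ values of $H$, and the intervals $U$ proves Eq.~\eqref{eq:cross}.

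\paragraph{Conclusion.}
Take $M=2M_0$, so that $\Lambda_i\le4\int\chi(G_i)$. Eqs.~\eqref{eq:branches} and~\eqref{eq:cross} give
\[
\int_{\mathcal R_n}\Lambda_i\,d\lambda\lessapprox\eps\,l'\bigl(\omega^{5/2}/M_0+\eps^{10}\bigr)\lessapprox\eps\,\omega^{5/4}.
\]
By Markov's inequality, $\sum_{i<\min(l',l_*)}\Lambda_i\le\omega^{9/8}l'/2$ outside a set of measure $\lessapprox\eps\,\omega^{1/8}$. Removing these sets for the $O(n)$ choices of $l'$ defines $\mathcal G_n$. For a given $l\le l_*$, use the power of two $l'\in[l,2l)$. \qed

\end{document}
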